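# A Short Converse for the Noisy Interference Regime of the Two-User Interference Channel

Claude

*Autonomous unpublished manuscript*

*Abstract:* **Farsani showed that treating interference as noise achieves the sum-rate capacity of a memoryless two-user Interference Channel (IC) if the channel admits interference-free virtual outputs that satisfy two less-noisy inequalities and add no rate at an optimal input distribution. We give a short, self-contained converse for this theorem, for arbitrary alphabets and with or without input costs. The sum rate of the channel with the virtual outputs attached is written as a sum of two wiretap secrecy rates, each having the pair of transmitted symbols as its input. One elementary inequality, used once per user, then completes the argument. No entropy of a virtual output is evaluated, and no outer bound with auxiliary variables is needed.**

## I. INTRODUCTION

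When interference is weak enough, the receivers of an IC lose no sum rate by treating it as noise. For the Gaussian IC this was proved in [2, 3, 4], by giving each receiver a noisy copy of its own transmitter's signal. Farsani [1, Th. 1] extended the result to any memoryless two-user IC that admits side information of this kind, satisfying conditions (5) and (6) below. That theorem is the main result of [1] and is the subject of this paper.

Several works are closely related. Liu, Nair and Xia [5] obtained a genie-based sum-rate bound for discrete channels. Qu, Fan, Chen, Wang and Dong [6, Lemma 1] extended Farsani's upper bound to $K$ users with finite alphabets. They state the less-noisy conditions with the intended input held fixed, and we use that form too. Tan and Jafar [7] enlarged the Gaussian regime without a genie, by an argument specific to Gaussian noise.

The converse in [1], like the Gaussian one in [4], separates each virtual output from the true output and treats the resulting entropies by different arguments. We show that this separation is unnecessary. Regard the pair $(X_1,X_2)$ as a single channel input. Under Farsani's conditions, the *whole* observation of receiver 1 is then less noisy, in the sense of Körner and Marton [8], than the observation receiver 2 would have if its own input were frozen. The sum rate splits into two differences to which this comparison applies directly. The virtual outputs are needed only to verify the comparison for one channel use and to evaluate the final bound.

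Section II fixes the model. Section III contains the proof and an application to the Gaussian IC.

## II. CHANNEL MODEL

*The Two-User IC:* The channel is memoryless, with transition law $\mathbb P(y_1,y_2|x_1,x_2)$ on arbitrary (standard Borel) alphabets. The messages $M_i\in[1:2^{nR_i}]$, $i=1,2$, are independent and uniform. Transmitter $i$ maps $M_i$ to a codeword $X_i^n$, and receiver $i$ must recover $M_i$ from $Y_i^n$ with vanishing average error probability. We write
$$\mathbf X=(X_1,X_2),\qquad \mathbf X_t=(X_{1,t},X_{2,t}),\qquad \mathbf X^n=(X_1^n,X_2^n).$$

Cost constraints $\frac1n\sum_t\mathbb E[c_i(X_{i,t})]\le P_i$, with $c_i\ge0$, are allowed. When they are present, all rate maximizations below are restricted to $\mathbb E[c_i(X_i)]\le P_i$. The Gaussian IC has $c_i(x)=x^2$, standard normal noises $Z_i$, and
$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2. \tag{1}$$

*Virtual outputs:* A virtual IC is a memoryless extension $\mathbb P(y_1,y_2,\tilde y_1,\tilde y_2|x_1,x_2)$ of the given channel whose new outputs have the marginal law
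$$\widetilde{\mathbb P}(\tilde y_1,\tilde y_2|x_1,x_2)=\widetilde{\mathbb P}(\tilde y_1|x_1)\,\widetilde{\mathbb P}(\tilde y_2|x_2). \tag{2}$$
Their coupling with $(Y_1,Y_2)$ is unrestricted.

The converse uses only the chain rule, data processing and Fano's inequality. For the direct part we use, as does [1], the standard random coding bound for treating interference as noise [11, Ch. 6]: the sum rate $I(X_1;Y_1|Q)+I(X_2;Y_2|Q)$ is achievable for every $P_QP_{X_1|Q}P_{X_2|Q}$ that meets the cost constraints.

## III. MAIN RESULTS

### III.A) The Noisy Interference Theorem

We begin with the single-letterization for less noisy wiretap channels. It is classical in substance (see Csiszár and Körner [9] and van Dijk [10]), and we prove it in full.

***Lemma 1)*** *Let $\mathbf X^n$ take finitely many values. Given $\mathbf X^n$, let $A_1,B_1,\dots,A_n,B_n$ be independent, with the laws of $A_t$ and $B_t$ depending only on $\mathbf X_t$. Suppose that $I(U;B_t)\le I(U;A_t)$ for every $t$ and every Markov chain $U\to\mathbf X_t\to(A_t,B_t)$. Then*
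$$I(\mathbf X^n;A^n)-I(\mathbf X^n;B^n)\le\sum_{t=1}^n\big(I(\mathbf X_t;A_t)-I(\mathbf X_t;B_t)\big). \tag{3}$$

*Proof of Lemma 1)* Change $A^n$ into $B^n$ one coordinate at a time. When coordinate $t$ is changed, let $U$ be the current list of the other coordinates. Since $(U,\mathbf X^n)\to\mathbf X_t\to(A_t,B_t)$, the chain rule gives
$$I(\mathbf X^n;U,A_t)=I(\mathbf X^n;U)+I(\mathbf X_t;A_t)-I(U;A_t), \tag{4}$$
and likewise for $B_t$. All terms are at most $H(\mathbf X^n)<\infty$. As $I(U;B_t)\le I(U;A_t)$, the change lowers the information about $\mathbf X^n$ by at most $I(\mathbf X_t;A_t)-I(\mathbf X_t;B_t)$. Summing over $t$ gives (3). ∎

***Theorem 1)*** (Farsani [1]) *Let a two-user IC have a virtual IC (2) such that, for all distributions $P_{X_1}P_{X_2}P_{U|X_1X_2}$,*
$$\begin{cases} I(U;Y_2|X_2,\tilde Y_2)\le I(U;\tilde Y_1|X_2,\tilde Y_2),\\ I(U;Y_1|X_1,\tilde Y_1)\le I(U;\tilde Y_2|X_1,\tilde Y_1).\end{cases} \tag{5}$$
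*Suppose also that*
$$I(X_1;\tilde Y_1|Y_1,Q)=I(X_2;\tilde Y_2|Y_2,Q)=0 \tag{6}$$
*under some distribution $P^*$ attaining*
$$\max_{P_QP_{X_1|Q}P_{X_2|Q}}\big(I(X_1;Y_1,\tilde Y_1|Q)+I(X_2;Y_2,\tilde Y_2|Q)\big). \tag{7}$$
*Then the sum-rate capacity equals*
$$\max_{P_QP_{X_1|Q}P_{X_2|Q}}\big(I(X_1;Y_1|Q)+I(X_2;Y_2|Q)\big). \tag{8}$$

*Proof of Theorem 1)* Put $V_i=(Y_i,\tilde Y_i)$ and take any code of length $n$. Its inputs take finitely many values, so the informations below are finite. By the chain rule, both for single letters and for blocks,
$$I(X_1;V_1)+I(X_2;V_2)=\big[I(\mathbf X;V_1)-I(X_1;V_2|X_2)\big]+\big[I(\mathbf X;V_2)-I(X_2;V_1|X_1)\big]. \tag{9}$$
We apply Lemma 1 to the first bracket.

Let $A^n=V_1^n$. Choose a codeword $x_2^n$, and let $B^n$ be the output $V_2^n$ of a second run of the channel, with fresh noise and inputs $(X_1^n,x_2^n)$. The first run keeps its random input $X_2^n$. For any Markov chain $U\to\mathbf X_t\to(A_t,B_t)$,
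$$I(U;B_t)\le I(U;\tilde Y_{1,t})\le I(U;A_t). \tag{10}$$
The second inequality holds because $A_t$ contains $\tilde Y_{1,t}$. For the first, note that $B_t$ and $\tilde Y_{1,t}$ each depend on $(U,\mathbf X_t)$ only through $X_{1,t}$. So we may use (5) with $(U,X_1)$ distributed as $(U,X_{1,t})$ and with $X_2\equiv x_{2,t}$. When $X_2$ is constant, (2) makes $\tilde Y_2$ independent of $(U,\tilde Y_1)$. The first line of (5) then reads $I(U;V_2)\le I(U;\tilde Y_1)$, as required.

Since the two codewords are independent,
$$I(\mathbf X^n;B^n)=I(X_1^n;V_2^n|X_2^n=x_2^n),\qquad I(\mathbf X_t;B_t)=I(X_{1,t};V_{2,t}|X_{2,t}=x_{2,t}).$$
Averaging (3) over the law of $X_2^n$ therefore gives
$$I(\mathbf X^n;V_1^n)-I(X_1^n;V_2^n|X_2^n)\le\sum_{t=1}^n\big[I(\mathbf X_t;V_{1,t})-I(X_{1,t};V_{2,t}|X_{2,t})\big].$$
Add the same inequality with the users exchanged, and use (9) on both sides:
$$I(X_1^n;V_1^n)+I(X_2^n;V_2^n)\le\sum_{t=1}^n\big(I(X_{1,t};V_{1,t})+I(X_{2,t};V_{2,t})\big). \tag{11}$$

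Taking $Q$ to be a uniform time index shows that the right side is at most $n$ times (7). For codes with vanishing error probability, Fano's inequality makes the left side at least $n(R_1+R_2)-o(n)$. Hence the sum-rate capacity is at most (7). By (6), the value (7) equals the objective of (8) at $P^*$. Every value of that objective is achievable, so $P^*$ attains (8), and (8) is the sum-rate capacity. ∎

***Remarks 1:***

1. The converse in [1] expands the left side of (11) into eight block entropies. It inserts conditioning by the independence of the virtual outputs, treats four entropies by an identity derived from the Csiszár–Körner identity, and treats the other four separately. It then forms an outer bound with two auxiliary variables and removes them by a time-shared version of (5). Here (9) and (10) replace these steps, and Lemma 1 accounts for every term. The proofs share one ingredient: the replacement of coordinates in Lemma 1 is the telescoping that underlies the Csiszár–Körner identity.

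2. For Gaussian outputs without a genie, the pairing in (9) appears in [7, Eq. (8)]. Our contribution is the observation (10), which makes each entire bracket a less noisy secrecy rate with input $\mathbf X$. We have not examined the proof of [6, Lemma 1], which is in an appendix of that paper, or the proof in [5]. The step-by-step comparison above is with [1].

3. No differential entropy occurs in the proof, so the outputs need not have densities or finite entropies. It also suffices to assume (5) for finite-valued $U$, since the first inequality in (10) then follows by taking the supremum over finite quantizations of $U$.

The derivation of (11) uses the structure of $V_i$ only through the inequality $I(U;B_t)\le I(U;A_t)$. It therefore also gives a criterion that mentions no virtual IC. Let $Y_2[x_2]$ be the output at receiver 2 in a separate channel use with inputs $(X_1,x_2)$, and define $Y_1[x_1]$ symmetrically.

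***Proposition 1)*** *Suppose that for all $x_1$, $x_2$ and all distributions $P_{X_1}P_{X_2}P_{U|X_1X_2}$,*
$$I(U;Y_2[x_2])\le I(U;Y_1),\qquad I(U;Y_1[x_1])\le I(U;Y_2). \tag{12}$$
*Then the sum-rate capacity is the supremum of the objective in (8).*

*Proof of Proposition 1)* Derive (11) with $V_i=Y_i$, using (12) in place of (10), and apply Fano's inequality. ∎

### III.B) The Gaussian IC

To recover the Gaussian regime from Theorem 1, one must solve (7). In [1] this is done with the entropy power inequality or the worst-case noise lemma. After the regrouping (9), the usual bound on conditional entropy by linear estimation [12] is enough. The virtual outputs below belong to the family used in [4].

***Corollary 1)*** ([2, 3, 4]) *For the channel (1) with $ab\ne0$, put $u_1=|b|(1+a^2P_2)$ and $u_2=|a|(1+b^2P_1)$. If $u_1+u_2\le1$, the sum-rate capacity is*
$$\frac12\log\Big(1+\frac{P_1}{1+a^2P_2}\Big)+\frac12\log\Big(1+\frac{P_2}{1+b^2P_1}\Big). \tag{13}$$

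*Proof of Corollary 1)* Capacity depends only on the marginal channels to the two receivers. We may thus write $Z_i=N_i+N_i'$, where the four summands are independent centered Gaussians, $N_i$ has variance $u_i$, and $N_i'$ has variance $1-u_i$. Set
$$\tilde Y_1=|b|X_1+N_1,\qquad \tilde Y_2=|a|X_2+N_2.$$
Let $P^*$ have constant $Q$ and $X_i\sim\mathcal N(0,P_i)$. By symmetry, we check each hypothesis of Theorem 1 for one user.

*Condition (5).* Given $X_2$, observing $V_2$ amounts to observing $bX_1+N_2'$ and the independent noise $N_2$. Up to sign, $bX_1+N_2'$ has the same law given $\mathbf X$ as $B=\tilde Y_1+N$, where $N\sim\mathcal N(0,1-u_1-u_2)$ is independent of everything else. Thus (5) follows from data processing.

*Optimality of $P^*$.* Subtracting $\mathbb E[X_i|Q]$ from $X_i$ preserves the objective in (7) and does not increase power. So assume that $\mathbf X$ is centered, with diagonal covariance at most $\operatorname{diag}(P_1,P_2)$. Choose the vector $\gamma$ so that $\mathbb E[V_1|B]=\gamma B$ under $P^*$. Conditioned on $Q$, the first bracket of (9) equals
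$$I(\mathbf X;V_1|Q)-I(\mathbf X;B|Q)=I(\mathbf X;V_1|B,Q)\le h(V_1-\gamma B)-h(V_1|B,\mathbf X),$$
with equality under $P^*$. (If $u_1+u_2=1$, then $B=\tilde Y_1$, and we use $Y_1$ in place of $V_1$ in the two entropies and in the definition of $\gamma$.) The last entropy does not depend on the input law. The vector $V_1-\gamma B$ is a linear function of $\mathbf X$ plus independent Gaussian noise. Under $P^*$ it is Gaussian with the largest admissible covariance, so its entropy is maximal. Hence $P^*$ maximizes each bracket and attains (7).

*Condition (6).* Under $P^*$, the variable $\tilde Y_1-|b|Y_1=N_1-|b|(aX_2+Z_1)$ is uncorrelated with $X_1$. Its covariance with $aX_2+Z_1$ is $u_1-|b|(1+a^2P_2)=0$. By joint Gaussianity it is independent of $(X_1,Y_1)$, which gives (6).

Theorem 1 now applies, and the value of (8), attained at $P^*$, is (13). ∎

## REFERENCES

[1] R. K. Farsani, "On the capacity region of the two-user interference channel," arXiv:1302.1837, 2013; also in *Proc. IEEE ISIT*, 2014.

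[2] X. Shang, G. Kramer, and B. Chen, "A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 2, 2009.

[3] A. S. Motahari and A. K. Khandani, "Capacity bounds for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 55, no. 2, 2009.

[4] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[5] S. Liu, C. Nair, and L. Xia, "Interference channels with very weak interference," in *Proc. IEEE ISIT*, 2014.

[6] X. Qu, L. Fan, J. Chen, J. Wang, and Z. Dong, "Local stability of treating interference as noise: An explicit sum-capacity guarantee," arXiv:2611.35489, 2026.

[7] S. Tan and S. A. Jafar, "An exact universal noisy-interference region in reduced parameters for the two-user Gaussian interference channel," arXiv:2612.33640, 2026.

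[8] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[9] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[10] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 43, no. 2, 1997.

[11] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[12] J. A. Thomas, "Feedback can at most double Gaussian multiple access channel capacity," *IEEE Trans. Inf. Theory*, vol. 33, no. 5, 1987.
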